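\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Inverse positivity of biharmonic difference matrices on smooth domains in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the sign of the inverse of the finite difference matrix for the clamped biharmonic problem on a smooth bounded domain, with the unknown set to zero at all nodes outside the domain. On a disc and on a three-dimensional ball, the inverse is shown to be positive for every sufficiently fine uniform grid, in any position, and its entries are bounded above and below by multiples of one explicit function. This is a discrete form of Boggio's theorem. In three dimensions, balls are the only smooth bounded domains for which the inverse is nonnegative on all such grids. In the plane, such a domain must be convex and have a nonnegative Green function, and convexity is sufficient if the Green function is positive and nondegenerate at the boundary.
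\end{abstract}

\noindent\textbf{Keywords.} positive inverse, finite difference, clamped plate, pentadiagonal matrices, Wiener--Hopf factorization, membrane model

\section{Introduction}\label{sec:intro}

Difference matrices for fourth-order equations are not M-matrices, so the usual discrete maximum principle says nothing about the sign of their inverses. For the beam equation $\phi''''=Ke^{-\phi}$, Kurmanbek, Erlangga and Amanbek~\cite{KEA} inverted the pentadiagonal matrices explicitly and found the inverses to be positive. Positivity and a norm bound then gave the convergence of a fixed-point iteration. Related results for band Toeplitz matrices follow from total positivity~\cite{LM}. Both methods are one-dimensional.

In higher dimensions, the continuous problem has a long history; see~\cite{GGS}. Boggio~\cite{Bog} showed that the clamped Green function of a ball is positive. Positivity survives small smooth deformations of the ball~\cite{GGS,GR} and holds on some nonconvex lima\c{c}ons~\cite{DS}, but it fails on some ellipses~\cite{Gar}. Sharp lower bounds on smooth domains are given in~\cite{GRS}. For the discrete problem, convergence on smooth domains was studied by Thom\'ee~\cite{Tho}. The work closest to ours is that of M\"uller and Schweiger~\cite{MS}, who bounded the absolute values of the entries of the inverse from above, and its diagonal from below, on squares and cubes. The inverse is also the covariance matrix of the membrane model, where the lack of correlation inequalities is a known difficulty~\cite{CDH}.

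Here we ask on which domains the positivity found in~\cite{KEA} persists. Throughout, $d\in\{2,3\}$ and $\Omega\subset\R^d$ is a bounded connected open set with $C^\infty$ boundary. A \emph{grid} of size $h$ is the image of $\Z^d$ under a map $\Phi(x)=X_*+hQx$, where $X_*\in\R^d$ and $Q$ is orthogonal. Set
\begin{equation}\label{eq:A}
Tu(x)=\sum_{e\in\Z^d,\ |e|=1}\bigl(u(x)-u(x+e)\bigr),\qquad S=\Z^d\cap\Phi^{-1}(\Omega),\qquad A=(T^2)_S,
\end{equation}
where the subscript denotes a principal submatrix. Thus $A$ is the 13-point or 25-point biharmonic matrix with zero values outside $\Omega$. Its one-dimensional version is the clamped-clamped matrix of~\cite{KEA} with corner entries $6$ in place of $7$. The value $7$ comes from a reflection across the boundary, which a curved boundary does not allow.

Let $G_\Omega$ be the Green function of $\Delta^2$ with $u=\partial_\nu u=0$ on $\partial\Omega$, and let $\delta_\Omega$ be the distance to $\partial\Omega$. We shall use the condition
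\begin{equation}\label{eq:P}
G_\Omega(X,Y)\ge c\,\delta_\Omega(X)^2\delta_\Omega(Y)^2\quad\text{for some $c>0$ and all $X,Y\in\Omega$.}
\end{equation}
Boggio's formula~\cite{Bog,GGS} can be written as
\[
G_\Omega(X,Y)=k_d\int_0^{\vartheta}\frac{s\,ds}{(|X-Y|^2+s)^{d/2}},\qquad k_d>0,
\]
with $\vartheta=(1-|X|^2)(1-|Y|^2)$ for the unit ball and $\vartheta=4X_dY_d$ for the half-space $X_d>0$. Hence \eqref{eq:P} holds for balls, and on bounded subsets of a half-space.

We call $\Omega$ \emph{grid-monotone} if $A^{-1}\ge0$ entrywise for every grid with $h$ sufficiently small. The main result, Theorem~\ref{thm:main}, consists of two statements.
\begin{enumerate}
\item In the plane, every convex domain satisfying \eqref{eq:P} is grid-monotone. Conversely, a grid-monotone domain is convex and has $G_\Omega\ge0$.
\item In three dimensions, a domain is grid-monotone if and only if it is a ball.
\end{enumerate}
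For balls and for planar convex domains satisfying \eqref{eq:P}, we also determine every entry of $A^{-1}$ up to constant factors. Convergence of the scheme does not decide these questions, because the signs of the entries next to the boundary depend on the arrangement of individual nodes. For example, a nearly spherical ellipsoid that is not a ball has a positive Green function, yet $A^{-1}$ has negative entries on arbitrarily fine grids.

Section~\ref{sec:half} treats lattice half-spaces, for which the problem reduces to pentadiagonal matrices and their perturbations. Bounds on a smooth domain are derived in Section~\ref{sec:smooth}. Section~\ref{sec:main} contains the main theorem and its consequences for random grids and for the fixed-point iteration, and Section~\ref{sec:conc} lists what remains open.

\section{The case with a flat boundary}\label{sec:half}

Inequalities between matrices are entrywise. We write $M_F^{-1}$ for the inverse of $M_F$, extended by zero. An infinite matrix is called positive definite if it is symmetric, bounded and coercive on $\ell^2$. In that case $M_{F_n}^{-1}\to M_F^{-1}$ entrywise whenever $F_n\uparrow F$, by convergence of the Galerkin method. Moreover, for $z\in F$, block elimination gives
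\begin{equation}\label{eq:border}
M_F^{-1}(x,y)=M_{F\setminus\{z\}}^{-1}(x,y)+\frac{M_F^{-1}(x,z)\,M_F^{-1}(z,y)}{M_F^{-1}(z,z)}.
\end{equation}

\begin{lemma}\label{lem:matrix}
Let $M$ be a positive definite matrix indexed by $F$.
\begin{enumerate}
\item[(a)] If $M^{-1}\ge0$, $N\ge0$ and $M-N$ is positive definite, then $(M-N)^{-1}\ge M^{-1}+M^{-1}NM^{-1}$. In particular, $(M-N)^{-1}>0$ if $N>0$.
\item[(b)] If $M_{F\setminus\{z_i\}}^{-1}\ge0$ for three distinct points $z_1,z_2,z_3\in F$, then $M^{-1}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inverses $R_t=(M-tN)^{-1}$, $0\le t\le1$, are uniformly bounded. The series $R_{t+\tau}=\sum_k\tau^k(R_tN)^kR_t$, used with a fixed small step $\tau$, shows that they are all nonnegative. Now apply $R_1=R_0+R_0NR_1$ twice.

(b) Let $r(x,y)=M^{-1}(x,y)/\sqrt{M^{-1}(x,x)M^{-1}(y,y)}$ and $r_{ij}=r(z_i,z_j)$. Then $|r(x,y)|<1$ for $x\ne y$, and \eqref{eq:border} gives $r(x,y)\ge r(x,z_i)r(z_i,y)$ for all $x,y,i$. Suppose that $r_{12}<0$. Then $r_{13}r_{23}<0$, say $r_{13}<0<r_{23}$. It follows that $|r_{12}|\le|r_{13}|r_{23}\le|r_{12}|r_{23}^2$, which is impossible. So $r_{12}\ge0$. For any $x$ we now have $r(x,z_1)\ge r_{12}r(x,z_2)\ge r_{12}^2r(x,z_1)$, and hence $r(x,z_1)\ge0$. Finally, $r(x,y)\ge r(x,z_1)r(z_1,y)\ge0$.
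\end{proof}

Fix a unit vector $\nu\in\R^d$, and call $x\cdot\nu$ the \emph{height} of $x$. Let $\Lambda=\Z^d\cap\nu^\perp$, and let $P$ be the sum of the shifts by the unit vectors in $\Lambda$, so that $P=0$ if there are none. We identify a kernel $k$ on $\Z^d$ with the matrix $k(x-y)$; products of kernels are convolutions.

Consider the simple random walk started at $0$. Let $\chi_+(z)$ be the probability that its first point of positive height is $z$, and let $\chi_-(z)=\chi_+(-z)$. These kernels have mass one, since the height is a nondegenerate symmetric walk. An \emph{excursion} is a nonempty path whose endpoints have the same height and whose other points are strictly higher. Let $\chi_0(z)$ be the probability that the walk begins with an excursion ending at $z$. This kernel is even, is supported in $\Lambda$, and has mass less than one. Consequently,
\[
B=4d^2(1-\chi_0)^2
\]
is positive definite. The first identity below comes from the classical Wiener--Hopf factorization~\cite{Fel}. The second is what allows us to control the sign of a fourth-order problem.

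\begin{lemma}\label{lem:WH}
There is a summable kernel $N$, strictly positive on $\Lambda$ and zero elsewhere, such that
\begin{equation}\label{eq:WH}
T^2=(1-\chi_-)^2B(1-\chi_+)^2,\qquad B=(2d-P)^2-N.
\end{equation}
If $\nu=e_d$ and $g$ is the distribution of the first point of $\Lambda$ visited by the walk started at $2e_d$, then
\begin{equation}\label{eq:pole}
B=(2d-P)^2-2-g,\qquad B^{-1}=g.
\end{equation}
\end{lemma}

\begin{proof}
Let $p=1-T/(2d)$ be the step distribution, and give a path of length $n$ the weight $(\lambda/2d)^n$, where $0<\lambda<1$. Cut the path at the first and last times at which its height is minimal. The first piece is a concatenation of paths counted by $\chi_-$, and the second is a concatenation of excursions. The third, with its steps taken in reverse order, is a concatenation of paths counted by $\chi_+$. This is a bijection, so the weighted kernels satisfy
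\[
(1-\lambda p)^{-1}=(1-\chi_-^\lambda)^{-1}(1-\chi_0^\lambda)^{-1}(1-\chi_+^\lambda)^{-1}.
\]
Inverting, letting $\lambda\uparrow1$ and squaring gives the first identity.

Write $\chi_0=P/(2d)+\xi$, where $\xi$ counts the excursions with at least two steps. Then $\xi(z)>0$ for every $z\in\Lambda$, since a path can go far up, move by $z$ and come down. Take an excursion counted by $\xi$, and insert an arbitrary excursion after its first step. The result is again counted by $\xi$. The inserted piece can be recovered, because it ends at the first return to the height reached after one step. Hence $\xi\chi_0\le\xi$. The second identity now follows from
\[
(1-\chi_0)^2=\Bigl(1-\frac{P}{2d}\Bigr)^2-2(\xi-\xi\chi_0)-\xi^2.
\]

For $\nu=e_d$, let $q$ be the hitting distribution of $\Lambda$ from $e_d$. Then $g=q^2$ and $2d\,\xi=q$, and conditioning on the first step gives $2d\,q=1+Pq+q^2$. Thus $2d(1-\chi_0)=2d-P-q=q^{-1}$. This shows that $B=q^{-2}$, and squaring $q+q^{-1}=2d-P$ completes the proof.
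\end{proof}

A subset of $\Z^2$ is \emph{L-convex}~\cite{CR} if any two of its points are joined, within the set, by a lattice path with at most one turn. Equivalently, its rows and columns are intervals, and its rows, regarded as subsets of $\Z$, are ordered by inclusion. The lattice points of any disc form such a set.

\begin{lemma}\label{lem:L}
Let $d=3$ and $\nu=e_3$. Then $B_F^{-1}>0$ on $F\times F$ for every L-convex set $F\subset\Lambda=\Z^2$.
\end{lemma}

\begin{proof}
(i) \emph{A lower bound for $g$.} Let $p_t(k)=e^{-2t}I_k(2t)$ be the heat kernel on $\Z$. It satisfies $p_t(k-1)-p_t(k+1)=(k/t)p_t(k)$. The Green function of $T$ on $\Z^3$ is $\Gamma(x)=\int_0^\infty\prod_ip_t(x_i)\,dt$, and by reflection
\begin{equation}\label{eq:g}
g(x)=\Gamma(x,1)-\Gamma(x,3)=\int_0^\infty\frac2t\,p_t(2)p_t(x_1)p_t(x_2)\,dt,\qquad x\in\Z^2.
\end{equation}
As the law of a difference of two independent Poisson variables, $p_t$ is log-concave. For $k\ge1$ and $e^\lambda=p_t(k-1)/p_t(k)$, the recurrence therefore gives $2\sinh\lambda\le k/t$. Hence $p_t(k)\ge p_t(0)e^{-k(k+1)/(4t)}$ for $k\ge0$. Also,
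\[
p_t(0)\ge\frac1\pi\int_0^\pi e^{-t\theta^2}d\theta\ge(4\pi t)^{-1/2}\bigl(1-e^{-\pi^2t}\bigr).
\]
With $\sigma=\sigma(x)=6+|x_1|(|x_1|+1)+|x_2|(|x_2|+1)$, we obtain
\[
g(x)\ge\int_0^\infty\frac{2e^{-\sigma/(4t)}(1-3e^{-\pi^2t})}{t(4\pi t)^{3/2}}\,dt
=\frac{1-3(1+\pi\sqrt\sigma)e^{-\pi\sqrt\sigma}}{\pi\sigma^{3/2}}>\frac{0.31}{\sigma^{3/2}}=:\gamma(x).
\]
Let $M=(6-P)^2-2-\gamma$. Its symbol is at least $4-2-1$, so it is positive definite, and $B=M-(g-\gamma)$. By Lemma~\ref{lem:matrix}(a), it is enough to prove $M_F^{-1}\ge0$. Intersection with a square preserves L-convexity, so we may assume that $F$ is finite. We use induction on $|F|$, the case $|F|=1$ being trivial.

(ii) \emph{Reduction to paths.} Let $\mathcal I_1\supsetneq\dots\supsetneq\mathcal I_l$ be the distinct nonempty rows of $F$. Let $\mathcal J_k$ be the interval of indices of the rows containing $\mathcal I_k$, and put $\mathcal I_{l+1}=\mathcal J_0=\emptyset$. For each $k$, choose an endpoint $i$ of $\mathcal I_k$ outside $\mathcal I_{k+1}$ and an endpoint $j$ of $\mathcal J_k$ outside $\mathcal J_{k-1}$. Removing $(i,j)$ leaves an L-convex set, and different values of $k$ give different points.

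If at least three points arise in this way, Lemma~\ref{lem:matrix}(b) applies. Otherwise $l\le2$. There are two choices of $j$ for $k=1$ unless $|\mathcal J_1|=1$, and two choices of $i$ for $k=l$ unless $|\mathcal I_l|=1$. So if $l=1$, then $F$ is a segment. If $l=2$, all choices must be unique. Then $\mathcal J_1$ consists of one endpoint of $\mathcal J_2$, and $\mathcal I_2$ of one endpoint of $\mathcal I_1$. In both cases $F$ is a path $z_0,\dots,z_n$ with at most one turn.

(iii) \emph{Paths.} Let the turn be at $z_b$, with $b=\infty$ for a segment. On the path, $(6-P)^2-2$ is a pentadiagonal near Toeplitz matrix with rows
\[
(\beta_k,\ -12,\ 38,\ -12,\ \beta_{k+2}),\qquad \beta_{b+1}=2,\quad\beta_k=1\text{ otherwise}.
\]
Set $v_{-1}=0$, $v_0=100000$, $v_1=31600$, take $v_2,\dots,v_5$ from Table~\ref{tab}, and set $v_k=0$ for $k\ge6$. Then
\begin{equation}\label{eq:f}
f_k:=38v_k-12v_{k-1}+\beta_kv_{k-2}\le40000\,\sigma(z_k-z_0)^{-3/2},\qquad 1\le k\le n.
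\end{equation}
Indeed, $f_1=800<1767$, $f_k=0$ for $k\ge8$, and the other values are in the table. Up to symmetry, $z_k-z_0=(\min(k,b),(k-b)_+)$.

\begin{table}[ht]
\centering\small
\caption{The vector $v$ and the numbers $f_k$. Where $f_k>0$, the right-hand side of \eqref{eq:f}, rounded down, is shown in brackets.}\label{tab}
\begin{tabular}{c|rrrr|rrrrrr}\hline
$b$&$v_2$&$v_3$&$v_4$&$v_5$&$f_2$&$f_3$&$f_4$&$f_5$&$f_6$&$f_7$\\\hline
1&4700&650&80&0&$-600$&$-100$&$-60$&$-310$&80 [170]&0\\
2&7370&680&34&0&860 [962]&600 [763]&502 [523]&272 [340]&34 [220]&0\\
3&7370&1500&97&0&860 [962]&160 [523]&426 [447]&336 [340]&97 [243]&0\\
4&7370&1500&280&10&860 [962]&160 [523]&10 [301]&20 [269]&160 [220]&10 [170]\\
5&7370&1500&280&50&860 [962]&160 [523]&10 [301]&40 [185]&$-40$&50 [146]\\
6&7370&1500&280&50&860 [962]&160 [523]&10 [301]&40 [185]&$-320$&100 [113]\\
$\ge7$&7370&1500&280&50&860 [962]&160 [523]&10 [301]&40 [185]&$-320$&50 [81]\\\hline
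\end{tabular}
\end{table}

Restrict $v$ to the indices $0,\dots,n$. Since $v$ is nonincreasing, the terms of the pentadiagonal matrix to the right of the diagonal contribute a nonpositive amount. Thus, for $1\le k\le n$,
\[
(M_Fv)_k\le f_k-\gamma(z_k-z_0)(v_0+v_1)\le0,
\]
where we used $\gamma(z_k-z_1)\ge\gamma(z_k-z_0)$ and $0.31\cdot131600>40000$. Let $u$ be the positive multiple of $M_F^{-1}(\cdot,z_0)$ with $u(z_0)=v_0$. On $F'=F\setminus\{z_0\}$ we have $M_{F'}(u-v)\ge0$, so $u\ge v\ge0$ by the induction hypothesis. Formula \eqref{eq:border} with $z=z_0$ now gives $M_F^{-1}\ge0$.
\end{proof}

We call a subset of $\Z^d$ \emph{$m$-regular} if any two of its points that have a coordinate in common and are at distance at most $m$ are joined, within the set, by a lattice path with at most one turn. It is \emph{regular} if this holds for every $m$. For $d=2$, regularity means that rows and columns are intervals. For $d=3$, it means that all sections parallel to the coordinate planes are L-convex.

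A \emph{lattice half-space} is a set $\Sigma$ such that, for some unit vector $\nu$ and some $s\in\R$,
\[
\{x\in\Z^d:x\cdot\nu>s\}\subset\Sigma\subset\{x\in\Z^d:x\cdot\nu\ge s\}.
\]
The level of height $s$ may be only partly occupied.

\begin{theorem}\label{thm:half}
Let $\Sigma$ be a lattice half-space. There are functions $V$ and $G_\Sigma(\cdot,y)$, $y\in\Sigma$, which vanish outside $\Sigma$ and satisfy
\[
T^2V=0,\quad T^2G_\Sigma(\cdot,y)=\mathbf 1_{\{y\}}\quad\text{on }\Sigma,\qquad V(x)=O(1+|x|^2),\quad G_\Sigma(x,y)=O_y(1+|x|).
\]
On the level $F=\{x\in\Sigma:x\cdot\nu=s\}$, the matrix $G_\Sigma$ equals $B_F^{-1}$. If $\Sigma$ is regular, then $V>0$ on $\Sigma$ and $G_\Sigma>0$ on $\Sigma\times\Sigma$.
\end{theorem}

\begin{proof}
Let $D=B_\Sigma^{-1}$. It is block diagonal, with one block for each level of $\Sigma$. We use Wiener's lemma for matrices~\cite{Bas}: if a matrix on $\Z^d$ is invertible on $\ell^2$ and dominated entrywise by a summable kernel, then its inverse is dominated by such a kernel too. Applied to $B_\Sigma$ extended by the identity, it shows that $D$ is bounded on $\ell^\infty$.

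Let $J=(1-\chi_+)^{-2}=\sum_k(k+1)\chi_+^k$. Then $J(0)=1$, and $J$ vanishes at all other points of nonpositive height. If $z\cdot\nu>0$, then $J(z)>0$, as is seen from a path that goes far down, moves by $z$ and comes up. The heights associated with $\chi_+$ form a renewal process, so $(1-\chi_+)^{-1}$ has uniformly bounded mass in the slabs $t\le z\cdot\nu\le t+1$. The mass of $J$ in such a slab is therefore $O(1+t)$.

For $f$ bounded on $\Sigma$, put $u=JDf$. Since $\Sigma+z\subset\Sigma$ when $z\cdot\nu>0$, the function $u$ vanishes outside $\Sigma$. For the same reason, $(1-\chi_-)^2$ evaluated on $\Sigma$ uses only values on $\Sigma$. Hence \eqref{eq:WH} gives $T^2u=(1-\chi_-)^2f$ on $\Sigma$. All sums converge absolutely, because the kernels $\chi_\pm,\chi_0$ are supported in a slab and $u$ is bounded on slabs.

The choice $f=1$ defines $V$. The choice $f(z)=J(y-z)$, for which $Df$ is supported in a slab, defines
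\begin{equation}\label{eq:GS}
G_\Sigma(x,y)=\sum_{z,z'\in\Sigma}J(x-z)D(z,z')J(y-z').
\end{equation}
The equations, the growth bounds and the formula on $F$ follow.

Let $\Sigma$ be regular. We show that every block of $D$ is strictly positive. If $\Lambda$ contains two independent unit vectors, this is Lemma~\ref{lem:L}. Otherwise, the restriction of $(2d-P)^2$ to a level is either $4d^2I$ or a direct sum of pentadiagonal Toeplitz matrices indexed by intervals. Changing the signs of alternate rows and columns turns such a matrix into a section of $(2d+P)^2$, which is a product of four nonnegative bidiagonal Toeplitz matrices. Its minors are nonnegative by the Cauchy--Binet formula. By Cramer's rule, and a limit for infinite intervals, the original matrix has a nonnegative inverse (cf.~\cite{LM}). Now \eqref{eq:WH} and Lemma~\ref{lem:matrix}(a) show that the block of $D$ is positive.

It follows that $V>0$. By \eqref{eq:GS}, $G_\Sigma$ is symmetric, $G_\Sigma(x,y)\ge D(x,y)>0$ for points of equal height, and $G_\Sigma(x,y)\ge J(x-y)D(y,y)>0$ if $x$ is higher than $y$.
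\end{proof}

\section{The case with a curved boundary}\label{sec:smooth}

We return to \eqref{eq:A}, with $h\le1$, and write $G=A^{-1}$, extended by zero. For $x,y\in S$, set
\[
\delta(x)=1+\frac{\delta_\Omega(\Phi(x))}{h},\qquad \ell(x,y)=\delta(x)+\delta(y)+|x-y|,\qquad H(x,y)=\frac{\delta(x)^2\delta(y)^2}{\ell(x,y)^d}.
\]
The constants $c,C>0$ never depend on the grid, and $\|\cdot\|$ is the $\ell^2$ norm. We use the compactness method of~\cite{AL}, which was applied to $T^2$ on cubes in~\cite{MS}. The proof of the lower bound follows the blow-up strategy of~\cite{GR,GRS}, with lattice half-spaces as additional limits.

For finitely supported $u$, Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sob}
|u(x)-2u(x+z)+u(x+2z)|\le C\|Tu\|\Bigl(\int_{\R^d}\frac{\min(1,|z||\xi|)^4}{|\xi|^4}\,d\xi\Bigr)^{1/2}\le C|z|^{2-d/2}\|Tu\|.
\end{equation}
For $x\in S$ there is $z\in\Z^d$ with $|z|\le C\delta(x)$ and $x+z,x+2z\notin S$. This follows from the exterior ball condition if $\delta(x)\le c/h$, and from the boundedness of $\Omega$ otherwise. Since $\|TG(\cdot,x)\|^2=G(x,x)$, we get $G(x,x)\le C\delta(x)^{4-d}$. As $G$ is positive definite on $S$,
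\begin{equation}\label{eq:rough}
|G(x,y)|\le C\bigl(\delta(x)\delta(y)\bigr)^{2-d/2}.
\end{equation}

Given centers $p_n\in\R^d$ and scales $r_n\to\infty$, we use the rescaled variable $X=(x-p_n)/r_n$. We write $u_n\rightsquigarrow U$ in an open set $O$ if $r_n^{-2}u_n(x)-U(X)\to0$ uniformly for $X$ in compact subsets of $O$.

\begin{lemma}\label{lem:compact}
Suppose that $|u_n|\le Cr_n^2$ and $\sum|u_n\,T^2u_n|\le Cr_n^d$ over the nodes with $X\in O$. Then, along a subsequence, $u_n\rightsquigarrow U$ in $O$ for some $U\in H^2_{\rm loc}(O)$.
\end{lemma}

\begin{proof}
The statement is local, so we may assume that $O$ contains $\{|X|\le3\}$ and prove it on $\{|X|<1\}$. We omit the index $n$. Choose cutoff functions $\eta_0,\dots,\eta_l$, with $2^l$ comparable to $r$, that equal one for $|X|\le1$ and vanish for $|X|\ge2$. We require that the derivatives of $\eta_j$ of order $k\le4$ in $x$ be $O((2^j/r)^k)$, and that $\eta_{j+1}=1$ within distance $3$ of the support of $\eta_j$. By the symmetry of $T^2$,
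\[
\|T(\eta_ju)\|^2=\langle\eta_j^2u,T^2u\rangle-\frac12\sum_{x,y}T^2(x,y)\bigl(\eta_j(x)-\eta_j(y)\bigr)^2u(x)u(y).
\]
Insert $2u(x)u(y)=u(x)^2+u(y)^2-(u(x)-u(y))^2$. The coefficient of $u(x)^2$ is a fourth difference in $y$ of $(\eta_j(x)-\eta_j(y))^2$, so it is $O(16^j/r^4)$. Therefore
\[
\|T(\eta_ju)\|^2\le C16^jr^d+C4^jr^{-2}\langle\eta_{j+1}u,T(\eta_{j+1}u)\rangle.
\]
The numbers $Y_j=16^{-j}r^{-d}\|T(\eta_ju)\|^2$ thus satisfy $Y_j\le C+CY_{j+1}^{1/2}$. Since $T$ is bounded, $Y_l\le C$, and hence $Y_0\le C$. By Plancherel's theorem, the band-limited interpolants of $r^{-2}\eta_0u$, as functions of $X$, are bounded in $H^2(\R^d)\subset C^{1/2}(\R^d)$. The Arzel\`a--Ascoli theorem and weak compactness complete the proof.
\end{proof}

We call $u$ a \emph{solution} in a set if, at the nodes of that set, $u=0$ outside $S$ and $T^2u=0$ on $S$. Suppose that the $u_n$ in Lemma~\ref{lem:compact} are solutions and that the rescaled domains converge to a smooth domain. Then $U$ vanishes outside that domain and, by summation by parts against test functions, is biharmonic inside. As $U\in H^2_{\rm loc}$, it satisfies the clamped conditions, and the local elliptic estimates of~\cite{ADN} hold up to the boundary.

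A set $S\subset\Z^d$ is \emph{$r$-flat} at $p\in\R^d$, with normal $\nu$, if it contains all nodes with $(x-p)\cdot\nu>|x-p|^2/r$ and none with $(x-p)\cdot\nu<-|x-p|^2/r$. By the interior and exterior ball conditions, the set in \eqref{eq:A} is $r$-flat at every point of $\Phi^{-1}(\partial\Omega)$ for $r\le c/h$. A lattice half-space is $r$-flat for every $r$ at the points of its bounding hyperplane. Let $\mathcal B_\rho(p)$ be the closed ball of radius $\rho$ about $p$, and put
\[
W(x)=\bigl((x-p)\cdot\nu\bigr)_+^2,\qquad [u]_\rho=\rho^{-2}\max_{\mathcal B_\rho(p)\cap\Z^d}|u|.
\]

\begin{lemma}\label{lem:bdry}
There are $C,\alpha>0$, depending only on $d$, with the following property. If $S$ is $r$-flat at $p$ and $u$ is a solution in $\mathcal B_r(p)$, then there is a number $a$ with $|a|\le C[u]_r$ and
\[
[u-aW]_\rho\le C\bigl(\rho^{-\alpha}+(\rho/r)^\alpha\bigr)[u]_r,\qquad1\le\rho\le r.
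\]
In particular, $[u]_\rho\le C[u]_r$.
\end{lemma}

\begin{proof}
Take $p=0$, and let $\varepsilon(\rho)=(1/\rho+\rho/r)^{1/2}$.

(i) \emph{Improvement from one scale to the next.} There are $\theta\in(0,1/4]$, $\varepsilon_0\in(0,1)$ and $C_0$ such that, if $\varepsilon(\rho)\le\varepsilon_0$, every solution $v$ in $\mathcal B_\rho$ satisfies
\[
[v-bW]_{\theta\rho}\le\tfrac12[v]_\rho\quad\text{for some }|b|\le C_0[v]_\rho.
\]
Indeed, let $U$ be biharmonic in a unit half-ball, clamped on its flat side and extended by zero, with $|U|\le1$. Elliptic estimates give $|U(X)-b(X\cdot\nu)_+^2|\le C_0|X|^3$ for $|X|\le1/2$, with $|b|\le C_0$. Choose $\theta$ with $C_0\theta\le1/4$. If no $\varepsilon_0$ worked, Lemma~\ref{lem:compact} applied to normalized counterexamples with $\varepsilon(\rho)\to0$ would contradict this estimate.

(ii) \emph{A solution close to $W$.} For $\varepsilon(\rho)\le\varepsilon_0$ there is a solution $W_\rho$ in $\mathcal B_\rho$ with $[W_\rho-W]_\rho\le C\varepsilon(\rho)$. To construct it, let $\eta=\rho^2/r$ and $\widetilde W=(x\cdot\nu-\eta)_+^2$. This function vanishes at the nodes of $\mathcal B_\rho\setminus S$. Let $w$ be supported in $S\cap\mathcal B_\rho$ and satisfy $T^2w=T^2\widetilde W$ there. Since $Tw$ has sum zero,
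\[
\|Tw\|^2=\langle Tw,T\widetilde W+2\rangle.
\]
The function $T\widetilde W+2$ is bounded by $2$ and vanishes at heights above $\eta+1$. The function $Tw$ vanishes at heights below $-\eta-1$ and outside $\mathcal B_{\rho+1}$. At most $C(\eta+1)\rho^{d-1}=C\varepsilon(\rho)^2\rho^d$ nodes remain, so $\|Tw\|\le C\varepsilon(\rho)\rho^{d/2}$. By \eqref{eq:sob}, $|w|\le C\varepsilon(\rho)\rho^2$, and we take $W_\rho=\widetilde W-w$.

(iii) \emph{Iteration.} We may assume that $[u]_r=1$ and that $r$ is large. Consider the radii $\rho_j=\theta^j\varepsilon_0^2r/2$ as long as $\rho_j\ge2/\varepsilon_0^2$. Then $\varepsilon_j=\varepsilon(\rho_j)\le\varepsilon_0$ and $\sum_j\varepsilon_j\le C$. Start with $a_0=0$, apply (i) to $u-a_jW_{\rho_j}$, and put $a_{j+1}=a_j+b$. The errors $E_j=[u-a_jW]_{\rho_j}$ satisfy
\[
E_{j+1}\le\tfrac12E_j+C_1|a_j|\varepsilon_j,\qquad|a_{j+1}-a_j|\le C_1(E_j+|a_j|\varepsilon_j).
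\]
At each step, $|a_j|+2C_1E_j$ grows by a factor of at most $1+C\varepsilon_j$. Hence $|a_j|\le C$.

Define $\alpha$ by $\theta^\alpha=3/4$, and put $\omega_j=\rho_j^{-\alpha}+(\rho_j/r)^\alpha$. Since $\varepsilon_j\le\rho_j^{-1/2}+2^{-j}$, we obtain
\[
E_j\le C\bigl(\rho_j^{-1/2}+(j+1)2^{-j}\bigr)\le C\omega_j,\qquad|a_{j+1}-a_j|\le C\omega_j.
\]
Let $a=a_k$, where $\rho_k$ is comparable to $\sqrt r$. Summing geometric series between $j$ and $k$ gives $|a_j-a|\le C\omega_j$. This proves the estimate at the radii $\rho_j$. Every other radius in $[1,r]$ is comparable to a larger radius that is either $r$ or one of the $\rho_j$.
\end{proof}

We record two consequences for a lattice half-space $\Sigma$, obtained by letting $r\to\infty$. First,
\begin{equation}\label{eq:liouville}
\text{a solution in all of $\Z^d$ that is $o(|x|^2)$ vanishes identically.}
\end{equation}
Second, $V=aW+o(|x|^2)$ for some $a$. If $\Sigma$ is regular, then $a>0$ by Theorem~\ref{thm:half} and \eqref{eq:liouville}, and we normalize $V$ so that $a=1$.

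\begin{lemma}\label{lem:limit}
Consider grids with $h_n\to0$ and nodes $x_n\in S_n$. The following statements hold along subsequences.
\begin{enumerate}
\item[(a)] If $\delta(x_n)$ is bounded, then $S_n-x_n$ converges pointwise to a lattice half-space $\Sigma$, and $G_n(x_n+x,x_n+y)\to G_\Sigma(x,y)$ for $x,y\in\Sigma$.
\item[(b)] Let $r_n\to\infty$, with $h_nr_n$ and $\delta(x_n)/r_n$ bounded, and rescale about $x_n$. The domains converge to a domain $\Omega_\infty$, which is a half-space if $h_nr_n\to0$ and is similar to $\Omega$ otherwise. Whenever the rescaled nodes $y_n$ tend to $Y\in\Omega_\infty$, we have $r_n^{d-2}G_n(\cdot,y_n)\rightsquigarrow G_{\Omega_\infty}(\cdot,Y)$ in $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements about the sets follow from flatness and from the compactness of the orthogonal group. In (a), by \eqref{eq:rough}, any pointwise limit of $G_n(x_n+\cdot,x_n+y)$ is $O(1+|x|)$. It satisfies the same equation as $G_\Sigma(\cdot,y)$, so the two agree by \eqref{eq:liouville}.

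In (b), the bound \eqref{eq:rough} verifies the hypotheses of Lemma~\ref{lem:compact} on bounded sets. Any limit $U$ belongs to $H^2_{\rm loc}(\R^d)$, vanishes outside $\Omega_\infty$, and is $O(1+|X|)$. In $\Omega_\infty$, $\Delta^2U$ is the unit mass at $Y$. These properties determine $U$. For a bounded domain this is uniqueness in $H_0^2$. For a half-space, elliptic estimates on expanding half-balls show that the difference of two such functions has zero Hessian, so it is zero.
\end{proof}

\begin{theorem}\label{thm:bounds}
There are positive constants $c,C,m,h_0$, depending only on $\Omega$, such that the following holds for every grid with $h\le h_0$.
\begin{enumerate}
\item[(a)] $|A^{-1}(x,y)|\le CH(x,y)$ for all $x,y\in S$.
\item[(b)] If $S$ is $m$-regular, then $A^{-1}(x,y)\ge cH(x,y)$ whenever $\ell(x,y)\le c/h$.
\item[(c)] If $S$ is $m$-regular and $\Omega$ satisfies \eqref{eq:P}, then $A^{-1}(x,y)\ge cH(x,y)$ for all $x,y\in S$.
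\end{enumerate}
\end{theorem}

\begin{proof}
Write $\ell=\ell(x,y)$, and note that $\ell\le C/h$. If $|x-y|\le\ell/10$, then $\delta(x)$ and $\delta(y)$ are comparable to $\ell$, and (a) is \eqref{eq:rough}. Otherwise let $r=c_1\ell$, with $c_1\le1/100$ so small that $S$ is $r$-flat at all boundary points. The balls $\mathcal B_{2r}(x)$ and $\mathcal B_{2r}(y)$ are disjoint, and $|G|\le C\ell^{4-d}$ on their product. It follows that
\[
|G(x,y')|\le C\delta(x)^2\ell^{2-d},\qquad y'\in\mathcal B_{2r}(y).
\]
This is immediate if $\delta(x)>r$. If $\delta(x)\le r$, it is Lemma~\ref{lem:bdry} at the boundary point nearest to $x$, with $\rho=\delta(x)$. The same argument in the second variable proves (a).

Suppose that (b) or (c) fails. Then there are grids with $h_n\to0$ and $S_n$ $n$-regular, and nodes $x_n,y_n\in S_n$ with
\begin{equation}\label{eq:contra}
G_n(x_n,y_n)<H(x_n,y_n)/n.
\end{equation}
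Put $\ell_n=\ell(x_n,y_n)$. In case (b) we also have $h_n\ell_n\to0$. Every pointwise limit of translates of $S_n$ is regular. If $\ell_n$ has a bounded subsequence, Lemma~\ref{lem:limit}(a) and Theorem~\ref{thm:half} therefore contradict \eqref{eq:contra}.

So let $\ell_n\to\infty$, and apply Lemma~\ref{lem:limit}(b) with $r_n=\ell_n$. In both cases, $\Omega_\infty$ satisfies \eqref{eq:P} on bounded sets. Write $\delta_\infty$ for the distance to its boundary. We may assume that the rescaled nodes $x_n,y_n$ tend to $X_0,Y_0$, with
\[
\delta_\infty(X_0)+\delta_\infty(Y_0)+|X_0-Y_0|=1.
\]
If both limits are interior, then $\ell_n^{d-4}G_n(x_n,y_n)$ has a positive limit, contrary to \eqref{eq:contra}. Otherwise $X_0\ne Y_0$, and we use the following claim.

\smallskip
\emph{Claim.} Let $(z_n,Z)$ be $(x_n,X_0)$ or $(y_n,Y_0)$. After passing to a subsequence, there is $\kappa>0$ with the following property. Suppose that the $u_n$ are solutions and $u_n\rightsquigarrow U$ in a rescaled neighborhood of $Z$, and that $U\ge\mu\delta_\infty^2$ on $\Omega_\infty$ near $Z$, with $\mu>0$. Then
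\[
\liminf_{n\to\infty}u_n(z_n)/\delta(z_n)^2\ge\kappa\mu.
\]

If $Z$ is interior, this holds with $\kappa=1$. Otherwise, choose the subsequence so that either $\delta(z_n)\to\infty$, or $\delta(z_n)$ is bounded and $S_n-z_n\to\Sigma$. Apply Lemma~\ref{lem:bdry} at the boundary point nearest to $z_n$, with $r$ a small fixed multiple of $\ell_n$. The resulting coefficients $a_n$ are bounded, and it is enough to consider subsequences along which $a_n\to a$. Taking $\rho=t\ell_n$ gives
\[
U(Z+t\nu)=at^2+O(t^{2+\alpha}),\qquad t\downarrow0,
\]
where $\nu$ is the inner normal at $Z$. Thus $a\ge\mu$. If $\delta(z_n)\to\infty$, taking $\rho=\delta(z_n)$ gives $u_n(z_n)/\delta(z_n)^2\to a$, and again $\kappa=1$. In the bounded case, taking $\rho$ fixed shows that every pointwise limit of $u_n(z_n+\cdot)$ is a solution for $\Sigma$ of the form $aW+o(|x|^2)$. By \eqref{eq:liouville} it equals $aV$. The claim then holds with $\kappa=V(0)/\sup_n\delta(z_n)^2$, which does not depend on the functions $u_n$.

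\smallskip
Fix $X\in\Omega_\infty$ near $X_0$, and let $x_n'$ be nodes whose rescaled positions tend to $X$. The claim at $y_n$, applied to $\ell_n^{d-2}G_n(x_n',\cdot)$, gives
\begin{equation}\label{eq:half}
\liminf_{n\to\infty}\ell_n^{d-2}G_n(x_n',y_n)/\delta(y_n)^2\ge c\,\delta_\infty(X)^2,
\end{equation}
with $c>0$ independent of $X$. Next let $u_n=\ell_n^dG_n(\cdot,y_n)/\delta(y_n)^2$. In a rescaled neighborhood of $X_0$ these are solutions, and they are $O(\ell_n^2)$ by (a). By Lemma~\ref{lem:compact} and \eqref{eq:half}, a subsequence has a limit $U\ge c\delta_\infty^2$. The claim at $x_n$ now gives $\liminf G_n(x_n,y_n)/H(x_n,y_n)>0$ along that subsequence, which contradicts \eqref{eq:contra}.
\end{proof}

\section{Domains with a nonnegative inverse}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $A$ be given by \eqref{eq:A}.
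\begin{enumerate}
\item[(a)] Suppose that $d=2$ and $\Omega$ is convex and satisfies \eqref{eq:P}, or that $d=3$ and $\Omega$ is a ball. Then there are $c,C,h_0>0$ such that, for every grid with $h\le h_0$,
\[
0<c\,H(x,y)\le A^{-1}(x,y)\le C\,H(x,y),\qquad x,y\in S.
\]
\item[(b)] If $d=2$ and $\Omega$ is grid-monotone, then $\Omega$ is convex and $G_\Omega\ge0$.
\item[(c)] If $d=3$ and $\Omega$ is grid-monotone, then $\Omega$ is a ball.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the set $S$ is regular for every grid, so Theorem~\ref{thm:bounds} applies.

Let $\Omega$ be grid-monotone. Lemma~\ref{lem:limit}(b) with $r_n=1/h_n$ gives $G_\Omega\ge0$. By Lemma~\ref{lem:limit}(a) and Theorem~\ref{thm:half}, we also have $B_F^{-1}\ge0$ whenever the sets $S$ converge, as $h\to0$, to $\{x_d\ge1\}\cup F$ with $F\subset\{x_d=0\}$. We use this to exclude two kinds of boundary points. Place the point at the origin, with inner normal $e_d$. Curvatures are taken to be positive for a ball.

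(i) \emph{At no point are all principal curvatures negative.} At such a point, the grid $\Phi(x)=hx$ gives $F=\Z^{d-1}\setminus\{0\}$. By \eqref{eq:border} and \eqref{eq:pole},
\begin{equation}\label{eq:notch}
B_F^{-1}(-e_1,e_1)=g(2e_1)-g(e_1)^2/g(0).
\end{equation}
For $d=2$, the symbol of $g$ is $(\beta-\sqrt{\beta^2-1})^2$ with $\beta=2-\cos\xi$. Integration with the variable $\cos(\xi/2)$ gives
\[
g(0)=4-\frac{12}\pi,\qquad g(e_1)=\frac{20}{3\pi}-2,\qquad g(2e_1)=\frac12-\frac4{3\pi},
\]
so \eqref{eq:notch} is less than $-0.007$. For $d=3$, we use \eqref{eq:g} and the exact values of the cubic lattice Green function in~\cite{GB}. With our normalization $T\Gamma=\mathbf 1_{\{0\}}$, they are, to within $10^{-5}$,
\[
\begin{array}{c|ccc}
k&0&1&2\\\hline
\Gamma(k,0,1)&0.08606&0.05519&0.03593\\
\Gamma(k,0,3)&0.02755&0.02552&0.02208
\end{array}
\]
Thus $g(0)<0.0586$, $g(e_1)>0.0296$ and $g(2e_1)<0.0139$, and \eqref{eq:notch} is less than $-0.001$. This proves (i). A smooth bounded planar domain whose boundary has nonnegative curvature is convex, so (b) follows.

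(ii) \emph{For $d=3$, no point has principal curvatures $0<\kappa_1<\kappa_2$.} At such a point, choose the axes so that the principal directions of $\kappa_1$ and $\kappa_2$ are $e_1+e_2$ and $e_1-e_2$. Take
\[
\Phi(x)=h\bigl(x_1-\tfrac12,\ x_2-\tfrac12,\ x_3\bigr)+\tfrac14\lambda h^2e_3,\qquad\kappa_1<\lambda<\min(\kappa_2,5\kappa_1).
\]
A fixed node $(x_1,x_2,0)$ belongs to $S$ precisely when
\[
\kappa_1(x_1+x_2-1)^2+\kappa_2(x_1-x_2)^2<\lambda+O(h).
\]
The left-hand side equals $\kappa_1$ at $(0,0)$ and $(1,1)$, equals $\kappa_2$ at $(1,0)$ and $(0,1)$, and is at least $5\kappa_1$ elsewhere. Hence $F=\{0,e_1+e_2\}$. By \eqref{eq:pole}, $B_F$ is a positive definite $2\times2$ matrix with off-diagonal entry $2-g(e_1+e_2)>0$. Its inverse has a negative entry, which proves (ii).

For (c), let $E$ be a connected component of the set of boundary points at which both curvatures are positive. This set is open in $\partial\Omega$, and it contains any point of $\overline\Omega$ farthest from the origin. By (ii), $E$ is totally umbilic. It therefore lies on a sphere, and its curvature is a positive constant. By continuity of the curvatures, $E$ is also closed, so it is the whole sphere.

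Since $\Omega$ is connected, it lies in the open ball bounded by $E$, and it contains all points of that ball near $E$. If the two sets were different, their difference would be a nonempty compact set. At a point of this set farthest from the center, both curvatures of $\partial\Omega$ would be negative, contrary to (i).
\end{proof}

In particular, the nonconvex lima\c{c}ons of~\cite{DS} and the nonspherical perturbations of the three-dimensional ball in~\cite{GR} are not grid-monotone, although the continuous problem preserves positivity on them. The grids that show this are specially placed. Under the following hypotheses, such grids are rare.

\begin{corollary}
Let $\Omega$ satisfy \eqref{eq:P}, and assume that it is convex if $d=3$. Choose $Q$ uniformly in the orthogonal group, and then $X_*$ uniformly in $hQ[0,1)^d$. Then $A^{-1}>0$ with probability $1-O(h)$.
\end{corollary}

\begin{proof}
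By Theorem~\ref{thm:bounds}(c), it is enough to bound the probability that $S$ is not $m$-regular. Write $\Omega=\{\psi>0\}$, with $\psi$ smooth and $\nabla\psi\ne0$ on $\partial\Omega$. For $d=2$, a failure of regularity gives two nodes of $S$ on a grid line, within distance $m$, with a node outside $S$ between them. For $d=3$, by convexity, it gives a grid rectangle of diameter at most $m$ with two opposite corners in $S$ and the other two outside.

The corresponding second difference of $\psi$ is $O(h^2)$, and all its terms have the same sign. So $\psi=O(h^2)$ at each of these nodes, and $\nabla\psi$ makes an angle $O(h)$ with a grid axis there. The expected number of nodes near $\partial\Omega$ with these two properties is $O(h^{-d}\cdot h^2\cdot h^{d-1})=O(h)$.
\end{proof}

Finally, consider the counterpart $\Delta^2\phi=Ke^{-\phi}$, $K>0$, of the beam equation. The system $Au=h^4Ke^{-u}$ has a unique solution, because it is the Euler equation of a coercive, strictly convex function. The iteration of~\cite{KEA} becomes
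\begin{equation}\label{eq:iter}
u^{k}=h^4KA^{-1}e^{-u^{k-1}},\qquad u^0=0.
\end{equation}

\begin{corollary}
Let $\Omega$ be a disc or a three-dimensional ball of radius $R$. Uniformly in the position of the grid,
\[
\lim_{h\to0}h^4\|A^{-1}\|_\infty=\frac{R^4}{8d(d+2)}.
\]
For $h\le h_0$ and every $K>0$, the solution is positive and satisfies $u^{2k}\le u\le u^{2k+1}$ for all $k$. If $K<8d(d+2)/R^4$, then \eqref{eq:iter} converges for all sufficiently small $h$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:limit}(b), together with \eqref{eq:rough} near the boundary, shows that $h^{4-d}A^{-1}(x,y)-G_\Omega(\Phi(x),\Phi(y))\to0$ uniformly. The absolute row sums of $h^4A^{-1}$ therefore converge uniformly to
\[
\int_\Omega G_\Omega(X,Y)\,dY=\frac{(R^2-|X|^2)^2}{8d(d+2)},
\]
where the center is taken as the origin. By Theorem~\ref{thm:main}(a), the map in \eqref{eq:iter} has positive values and reverses order. This gives positivity and the enclosures. On nonnegative vectors, its Lipschitz constant is at most $h^4K\|A^{-1}\|_\infty$.
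\end{proof}

For $d=1$ and $R=1/2$, the same expression gives the constant $1/384$ of~\cite{KEA}. Theorem~\ref{thm:main}(a) also shows that the membrane model on a sufficiently large lattice disc or three-dimensional ball is positively correlated. By Pitt's theorem~\cite{Pit}, it then satisfies the FKG inequality.

\section{Conclusion}\label{sec:conc}

The positivity of the inverse of the beam matrix extends to discs and three-dimensional balls on all sufficiently fine grids. The discrete problem is more restrictive than the continuous one: among smooth bounded domains, it requires convexity in the plane and singles out the ball in three dimensions.

Several questions remain. The constant $h_0$ comes from compactness and is not explicit, so we do not know whether every lattice disc has a positive inverse. In the plane, the theorem does not decide the borderline case of a convex domain with $G_\Omega\ge0$ for which \eqref{eq:P} fails. Dimensions $d\ge4$ and boundary closures of higher accuracy are not covered.

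\end{document}
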